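\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\K}{{\sf K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}\newcommand{\bH}{\mathbf H}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}

\begin{document}

\title{The Distortion Region of a Bivariate Gaussian Source Over a Gaussian MAC with Unlimited Unidirectional Conferencing, and the Conference Rate Needed to Approach It}
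\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders, each observing one component of a memoryless bivariate Gaussian source with correlation $0<\rho<1$, share a Gaussian multiple-access channel that is used once per source pair. Encoder~1 may first talk to Encoder~2 over a noiseless link of capacity $C_{12}$. For $C_{12}=\infty$ we determine the entire region of achievable squared-error distortions, in closed form and at every ${\sf SNR}$. Each optimal pair is attained by an uncoded or a hybrid digital-analog scheme. Source-channel separation attains only the optimal pair that minimizes the first distortion. We then ask how large a link is needed. Leaving aside the two end points of the optimal trade-off curve, exactly one of its points is achievable with finite $C_{12}$. To come within $\delta$ of any other, a capacity of $\frac12\log(1/\delta)+O(1)$ is necessary and sufficient as $\delta\to0$. The $O(1)$ term depends on the point and on the system parameters, but not on the block-length.
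\end{abstract}

\section{Introduction and Problem Statement}

Two encoders wish to convey a bivariate Gaussian source to one receiver over a Gaussian multiple-access channel (MAC). Each encoder sees one component, and before each block Encoder~1 may send Encoder~2 a message of rate $C_{12}$. This model is due to Bross and Laufer \cite{BL}. For $C_{12}=0$ it is that of Lapidoth and Tinguely \cite{LT}. We ask which distortions are achievable when the link is unlimited, and how much link capacity it takes to approach them.

We use the following notation. The block-length is $n$, vectors are in bold face, and $|\cdot|$ is the Euclidean norm. For random vectors, $\langle\bU,\bV\rangle=\frac1n\E[\bU^{\sf T}\bV]$ and $\|\bU\|^2=\langle\bU,\bU\rangle$. Logarithms are natural, and \emph{all entropies and mutual informations are divided by $n$}. We write $\bar\beta=1-\beta$ and $t_+=\max\{t,0\}$.

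Let $\bS_1,\bW,\bZ$ be independent standard Gaussian vectors in $\mathbb R^n$. Throughout, $0<\rho<1$ and $P_1,P_2>0$, and
\[
\omega=\sqrt{1-\rho^2},\qquad r=\rho/\omega .
\]
The second source component and the channel output are
\[
\bS_2=\rho\bS_1+\omega\bW,\qquad \bY=\bX_1+\bX_2+\bZ .
\]
A \emph{code} consists of a conference message $M=M(\bS_1)$ taking at most $e^{nC_{12}}$ values, channel inputs
\[
\bX_1=\varphi_1(\bS_1),\qquad \bX_2=\varphi_2(\bS_2,M),\qquad \|\bX_\nu\|^2\le P_\nu,\quad \nu=1,2,
\]
and reconstructions $\hat\bS_1,\hat\bS_2$ that are functions of $\bY$. The case $C_{12}=\infty$ means $M=\bS_1$. For source variance $\sigma^2$ and noise variance $N$, read $D_\nu/\sigma^2$ for $D_\nu$ and $P_\nu/N$ for $P_\nu$.

\medskip
{\it Definition 1:} The region ${\cal D}(C_{12})$ consists of the pairs $(D_1,D_2)$ for which some sequence of codes satisfies $\varlimsup\|\bS_\nu-\hat\bS_\nu\|^2\le D_\nu$, $\nu=1,2$. A pair in ${\cal D}(\infty)$ is \emph{optimal} if no other pair in ${\cal D}(\infty)$ is at most as large in both coordinates.
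\medskip

The region ${\cal D}(C_{12})$ is closed and, by time-sharing, convex.

Separation is in general suboptimal for correlated sources on a MAC \cite{CES}. When one encoder knows both sources, it is optimal if both sources \cite{DPM}, or just the shared one \cite{GE}, must be recovered losslessly. For the Gaussian problem with $C_{12}=0$, the results of \cite{LT} include the optimality of uncoded transmission below an ${\sf SNR}$ threshold and high-${\sf SNR}$ asymptotics. In \cite{BL}, a vector-quantizer scheme and two separation schemes are compared with a necessary condition that does not depend on $C_{12}$. For $C_{12}=\infty$ the bounds there meet in the high-${\sf SNR}$ limit, for a subset of distortion pairs. Further bounds for lossy transmission over a MAC, including sources with a common part, appear in \cite{MLK,YLC,GGY}. To our knowledge, neither of our two questions has been answered at finite ${\sf SNR}$.

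The closest complete solution is for the Gaussian \emph{broadcast} channel, where Tian, Diggavi and Shamai \cite{TDS} matched the outer bounds of \cite{BLTb}. Like theirs, our scheme adds a digital description of one component to an uncoded combination of both. We implement it by superimposing a codeword on the quantization error, as in \cite{BLTs}. Our converse for finite links uses the unique information of \cite{BROJA,RBOJ} and Talagrand's inequality \cite{Tal}, which Polyanskiy and Wu \cite{PW} applied to converses for interference channels.

The contributions are as follows.
\begin{itemize}
\item We determine ${\cal D}(\infty)$ in closed form.
\item We show that separation misses every optimal pair except one end point, at every ${\sf SNR}$.
\item We show that exactly one interior point of the optimal curve is achievable with a finite link. For every other interior point we find, up to an additive constant, the link capacity needed to come within $\delta$ of it.
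\end{itemize}
We do not determine the whole of ${\cal D}(C_{12})$ for finite $C_{12}$.

Section~II states the results and Sections~III--VI prove them. Four general lemmas are proved in the Appendix.

\section{Main Results}

\subsection{The distortion region with unlimited conferencing capacity}

For $0\le\beta\le1$ define
\begin{align*}
a&=\sqrt{P_1}+\sqrt{\beta P_2}, & \tau_1&=1+a^2+c^2=1+P_1+P_2+2\sqrt{\beta P_1P_2},\\
c&=\sqrt{\bar\beta P_2}, & \tau_2&=1+c^2,
\end{align*}
and
\begin{equation}\label{eq:d}
d_1(\beta)=\frac{\tau_2}{\tau_1},\qquad
d_2(\beta)=\frac{\omega^2}{\tau_2}+\frac{(\rho\tau_2-\omega ac)_+^2}{\tau_1\tau_2}.
\end{equation}
Write $d(\beta)=(d_1(\beta),d_2(\beta))$. An omitted argument is always $\beta$.

\begin{theorem}\label{th:region}
A pair $(D_1,D_2)$ lies in ${\cal D}(\infty)$ if, and only if, $D_1\ge d_1(\beta)$ and $D_2\ge d_2(\beta)$ for some $0\le\beta\le1$.
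\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:region}.\end{IEEEproof}

Call $\beta$ \emph{uncoded} if $ac<r\tau_2$, and \emph{hybrid} otherwise. For uncoded $\beta$, the pair $d(\beta)$ is attained by $\bX_1=\sqrt{P_1}\bS_1$ and $\bX_2=\sqrt{\beta P_2}\bS_1+c\bW$. For hybrid $\beta$, eliminating $\beta$ gives
\[
d_1d_2=\frac{1-\rho^2}{1+P_1+P_2+2\sqrt{P_1\bigl(1+P_2-(1-\rho^2)/d_2\bigr)}},
\]
an exact counterpart of the high-${\sf SNR}$ law in \cite[Theorem~3]{BL}.

\begin{proposition}\label{pr:curve}
Let $\beta_0$ be the largest minimizer of $d_2$ on $[0,1]$.
\begin{enumerate}
\item[(a)] The optimal pairs are $d(\beta)$, $\beta_0\le\beta\le1$.
\item[(b)] We have $\beta_0<\rho^2$, and $a\ge rc$ for all $\beta\ge\beta_0$.
\item[(c)] For each $\beta\in(\beta_0,1)$ there is a constant $K$ such that, for all $\delta\ge0$, the inequalities $d_\nu(\beta')\le d_\nu(\beta)+\delta$, $\nu=1,2$, imply $|\beta'-\beta|\le K\delta$.
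\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Section~\ref{sec:curve}.\end{IEEEproof}

\begin{remark}
In our parametrization, the necessary condition of \cite[Theorem~1]{BL} is
\begin{equation}\label{eq:BL}
R_{S_1,S_2}(D_1,D_2)\le\tfrac12\log\tau_1,\qquad D_2\ge\omega^2/\tau_2
\end{equation}
for some $\beta\in[\rho^2,1]$, where $R_{S_1,S_2}$ is the joint rate-distortion function. The range of $\beta$ has to be enlarged: if $\sqrt{P_1P_2}\ge r(1+P_2)$, then $d_2(0)=\omega^2/(1+P_2)$ is achievable and violates the second inequality. With $\beta\in[0,1]$ the condition is valid, by \eqref{eq:cut2}--\eqref{eq:Phi} below.

It was expected in \cite[Remark~2]{BL} that the condition would be tight for $C_{12}=\infty$. At an uncoded $\beta\in[\beta_0,1)$, however, $d_2>\omega^2/\tau_2$. A slightly larger parameter then makes both inequalities strict, so \eqref{eq:BL} admits pairs strictly below the optimal pair $d(\beta)$. All $\beta$ near $1$ are uncoded, so there is a gap at every ${\sf SNR}$.
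\end{remark}

\subsection{Source-channel separation}

A \emph{separation scheme} reconstructs the source from an index $M_1(\bS_1)$ of rate $R_1$ and an index $M_2(\bS_1,\bS_2)$ of rate $R_2$. The rates must lie in the capacity region of the MAC with $C_{12}=\infty$ \cite{BLW}, that is,
\begin{equation}\label{eq:cap}
R_2\le\tfrac12\log\tau_2(\beta'),\qquad R_1+R_2\le\tfrac12\log\tau_1(\beta')
\end{equation}
for some $\beta'\in[0,1]$. The link may thus serve both the source code and the channel code, which covers both separation schemes of \cite{BL}.

\begin{corollary}\label{co:sep}
The only optimal pair achieved by a sequence of separation schemes is $d(1)$.
\end{corollary}
\begin{IEEEproof}See Section~\ref{sec:sep}.\end{IEEEproof}

\subsection{Finite conferencing capacity}

For $\delta>0$ let
\[
C_\beta(\delta)=\inf\bigl\{C_{12}\ge0:\ (d_1(\beta)+\delta,\,d_2(\beta)+\delta)\in{\cal D}(C_{12})\bigr\}.
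\]
Let $\beta_1\in(0,1)$ be the unique root of $\sqrt\beta=\bar\beta\sqrt{P_1P_2}$, and put
\[
\beta^*=\max\{\rho^2,\beta_1\},\qquad
a_0=\min\Bigl\{a,\frac{r\tau_2}{c}\Bigr\},\qquad
q_0=\frac{\tau_2}{\tau_1-a_0^2}\in(0,1],
\]
with $a_0=a$ if $c=0$. By Proposition~\ref{pr:curve}, $\beta_0<\beta^*<1$.

\begin{theorem}\label{th:finite}
\begin{enumerate}
\item[(a)] If $\beta_0<\beta<1$ and $\beta\ne\beta^*$, then
\[
C_\beta(\delta)=\frac12\log\frac1\delta+O(1)\qquad\text{as }\delta\downarrow0,
\]
where the bound on the $O(1)$ term depends only on $(\rho,P_1,P_2,\beta)$. In particular, $d(\beta)\notin{\cal D}(C_{12})$ for every finite $C_{12}$.
\item[(b)] We have $d(\beta^*)\in{\cal D}(C_{12})$ whenever $C_{12}\ge\frac12\log\bigl(1/q_0(\beta^*)\bigr)$. This rate is zero if, and only if, $\sqrt{P_1P_2}\le\rho/(1-\rho^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:finite}.\end{IEEEproof}

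Thus, at the points in (a), the least excess distortion has exact order $e^{-2C_{12}}$. The condition in (b) is equivalent to the condition of \cite{LT} for the optimality of $\bX_\nu=\sqrt{P_\nu}\bS_\nu$ without conferencing. Under it, even an unlimited one-way link cannot improve on that scheme's distortion pair.

\medskip
{\it Discussion:} Unless $\beta=\beta^*$, our optimal scheme requires Encoder~2 to send an analog multiple of $\bS_1$. The converse shows that no code avoids this need. In a nearly optimal code, $(\bS_2,\bY)$ can be read in two ways as a nearly Gaussian measurement, and the two readings have different precisions. Given $M$, they can be equally informative only if $M$ already resolves $\bS_1$ more finely than either. Using $k$ replicas of the measurement, we repeat this comparison at precisions up to $1/\delta$.

\section{Proof of Theorem~\ref{th:region}}\label{sec:region}

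Define
\[
\lambda_1=\frac{\sqrt{P_1}}a,\qquad \lambda_2=1-\lambda_1=\frac{\sqrt{\beta P_2}}a,\qquad
\vartheta=\frac{a_0c}{\tau_2}=\min\Bigl\{\frac{ac}{\tau_2},r\Bigr\}.
\]
Then \eqref{eq:d} can be written as
\begin{equation}\label{eq:d2}
d_2=\omega^2\bigl[1/\tau_2+(r-\vartheta)^2d_1\bigr].
\end{equation}

\subsection{Necessary condition}\label{sec:nec}

We bound the same two mutual informations as \cite{BL}, but keep track of the whole error covariance. Fix a code with distortions $D_1,D_2$. Let
\[
\bH=\E[\bX_2|\bS_1],\qquad \bB=\bX_2-\bH,\qquad \bA=\bX_1+\bH,
\]
and define $\beta'\in[0,1]$ by $\|\bB\|^2=(1-\beta')P_2$. Then $\|\bH\|^2\le\beta'P_2$, so $\|\bA\|\le a(\beta')$. The terms of $\bY=\bA+\bB+\bZ$ are orthogonal, and therefore
\begin{equation}\label{eq:Y}
\|\bY\|^2=\|\bA\|^2+\tau_2(\beta')\le\tau_1(\beta').
\end{equation}
Let $\bE_1=\bS_1-\E[\bS_1|\bY]$ and $\bE_W=\bW-\E[\bW|\bY]$, and put
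\[
x=\|\bE_1\|^2,\qquad \theta=-\langle\bE_W,\bE_1\rangle/x,\qquad y=\|\bE_W+\theta\bE_1\|^2 .
\]
Here $x>0$ because $I(\bS_1;\bY)$ is finite. For every real $t$,
\begin{equation}\label{eq:pyth}
\|\bE_W+t\bE_1\|^2=y+(t-\theta)^2x .
\end{equation}
Given $(\bS_1,\bY)$, the vectors $\bW$ and $\bE_W+\theta\bE_1$ differ by a constant. The Gaussian maximum-entropy bound thus gives
\begin{align}
\tfrac12\log\tfrac1y&\le I(\bW;\bY|\bS_1)=h(\bB+\bZ|\bS_1)-h(\bZ)\le\tfrac12\log\tau_2(\beta'),\label{eq:cut2}\\
\tfrac12\log\tfrac1{xy}&\le I(\bS_1;\bY)+I(\bW;\bY|\bS_1)=h(\bY)-h(\bZ)\le\tfrac12\log\|\bY\|^2.\label{eq:cut1}
\end{align}
The Gram matrix of $\E[\bS_1|\bY]$ and $\E[\bW|\bY]$ is
\[
\begin{pmatrix}1-x&\theta x\\ \theta x&1-y-\theta^2x\end{pmatrix}.
\]
It is positive semidefinite, so $x,y\le1$ and
\begin{equation}\label{eq:gram}
\theta^2x\le(1-x)(1-y).
\end{equation}
Since $\bS_2=\omega(\bW+r\bS_1)$, we get $D_1\ge x$ and
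\begin{equation}\label{eq:Phi}
D_2\ge\omega^2\bigl[y+(r-\theta)^2x\bigr]
\ge\omega^2\Bigl[y+\bigl(r\sqrt x-\sqrt{(1-x)(1-y)}\bigr)_+^2\Bigr].
\end{equation}
By \eqref{eq:cut2}, there is $\beta''\in[\beta',1]$ with $\tau_2(\beta'')=1/y$. By \eqref{eq:Y} and \eqref{eq:cut1},
\begin{equation}\label{eq:x}
D_1\ge x\ge\frac{\tau_2(\beta'')}{\tau_1(\beta')}\ge d_1(\beta'').
\end{equation}
The last expression in \eqref{eq:Phi} is nondecreasing in $x$ and equals $d_2(\beta'')$ at $x=d_1(\beta'')$. Hence $D_2\ge d_2(\beta'')$. The set described in the theorem is closed, so necessity follows.

\subsection{Coding scheme}\label{sec:scheme}

{\bf Code Construction:} If $a_0=a$, set $\bU=\bV=\mathbf 0$ and $q=q_0=1$. There is then nothing to decode.

Otherwise, choose $R>0$ with $e^{-2R}>q_0$. Take a fixed finite-dimensional quantizer of rate at most $R$, apply it to consecutive sub-blocks of $\bS_1$, and let $J$ be the list of indices. Put $\bU=\E[\bS_1|J]$ and $q=\|\bS_1-\bU\|^2$. By the rate-distortion theorem, $q$ can be made arbitrarily close to $e^{-2R}$. Since $q_0\tau_1=a_0^2q_0+\tau_2$, we can ensure that
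\begin{equation}\label{eq:dec}
e^{-2R}\tau_1>a_0^2q+\tau_2,
\end{equation}
with $q$ as close to $q_0$ as we wish. To each value of $J$ assign a codeword on the sphere of squared radius $np$, where $p=a^2-a_0^2q$. Let $\bV$ be the codeword of $J$.

{\bf Encoding:} With $\tilde\bS=\bS_1-\bU$, send
\begin{equation}\label{eq:inputs}
\bX_1=\lambda_1(\bV+a_0\tilde\bS),\qquad \bX_2=\lambda_2(\bV+a_0\tilde\bS)+c\bW .
\end{equation}
The vector $\tilde\bS$ is orthogonal to all functions of $J$. Hence $\|\bV+a_0\tilde\bS\|=a$, and both power constraints hold for every codebook. The output is
\[
\bY=\bV+\bY',\qquad \bY'=a_0\tilde\bS+c\bW+\bZ .
\]

{\bf Reconstruction:} The receiver first decodes $J$ by the nearest codeword, as in \cite{Lap}. By the law of large numbers, $|\bY'|^2/n\to v=a_0^2q+\tau_2$ in probability. Draw the codewords independently and uniformly, independently of $(J,\bY')$. The cosine of the angle between $\bY$ and $\bV$ then tends to $\sqrt{p/(p+v)}$. A spherical cap with this cosine has probability $(1+p/v)^{-n/2}e^{o(n)}$. By the union bound, the error probability vanishes for some sequence of codebooks if $R<\frac12\log(1+p/v)$. This is \eqref{eq:dec}, because $p+v=\tau_1$.

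The receiver subtracts $\bV$, forms the linear estimates given below, and projects them onto the centered ball of radius $2\sqrt n$.

\subsection{Expected distortion}

The projection does not increase the error when $\bS_\nu$ lies in the ball. The event that $\bS_\nu$ lies outside it, or that decoding fails, has vanishing probability. On that event the error per symbol is at most $(|\bS_\nu|/\sqrt n+2)^2$, which has bounded second moment. So we may compute the distortions with $J$ known and without the projection.

The best estimate of $\tilde\bS$ by a multiple of $\bY'$ has error $q\tau_2/(a_0^2q+\tau_2)$, which tends to $d_1$ as $q\to q_0$. Adding $\bU$ gives $\hat\bS_1$. Next,
\[
\frac{\bS_2}\omega=r\bU+\frac c{\tau_2}\bY'+(r-\vartheta)\tilde\bS+\frac{\bW-c\bZ}{\tau_2}.
\]
The last term has power $1/\tau_2$ and is independent of $(\tilde\bS,\bY')$. Dropping it and replacing $\tilde\bS$ by its estimate gives, in the limit, the distortion \eqref{eq:d2}. \hfill$\square$

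\section{Proof of Proposition~\ref{pr:curve}}\label{sec:curve}

On $(0,1]$ we have $d_1'\le-P_2/\tau_1(1)<0$. Let $\psi(D_1)=\min\{d_2(\beta):d_1(\beta)\le D_1\}$. By Theorem~\ref{th:region}, $\psi$ is the lower boundary of the convex set ${\cal D}(\infty)$. It is therefore convex and nonincreasing, and it first reaches its minimum at $d_1(\beta_0)$. So it is strictly decreasing on $[d_1(1),d_1(\beta_0)]$, which forces $\psi(d_1(\beta))=d_2(\beta)$ for $\beta\ge\beta_0$. This proves (a).

For $\beta'<\beta$, part (c) follows from the bound on $d_1'$. For $\beta'>\beta$ it follows from the same bound and the convexity inequality
\[
d_2(\beta')-d_2(\beta)\ge\frac{d_2(\beta)-d_2(\beta_0)}{d_1(\beta_0)-d_1(\beta)}\,\bigl(d_1(\beta)-d_1(\beta')\bigr),
\]
in which the fraction is positive.

For (b), expanding \eqref{eq:d} at an uncoded $\beta$ gives
\[
d_2=\frac{1+\gamma^2}{\tau_1}=1-\frac{(\rho a+\omega c)^2}{\tau_1}<1,\qquad \gamma=\omega(a-rc).
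\]
If $a<rc$, then $\beta<1$ is uncoded and $\gamma<0$. A small increase of $\beta$ then lowers both distortions, so $d(\beta)$ is not optimal.

Finally, $d_2$ is differentiable on $(0,1)$, and it suffices to show that $d_2'>0$ on $[\rho^2,1)$. At a hybrid $\beta$ we have $d_2'=\omega^2P_2/\tau_2^2$. At an uncoded $\beta\ge\rho^2$, use the variable $b=\sqrt{\beta P_2}$, which satisfies $b\ge rc$. Then $\gamma\ge\omega\sqrt{P_1}$ and $d\gamma/db=\omega+\rho b/c\ge1/\omega$. Thus $d(1+\gamma^2)/db\ge2\sqrt{P_1}=d\tau_1/db$. Since $1+\gamma^2<\tau_1$, the ratio has positive derivative. \hfill$\square$

\section{Proof of Corollary~\ref{co:sep}}\label{sec:sep}

Describing $\bS_1$ alone at rate $\frac12\log\tau_1(1)$ achieves $d(1)$. Suppose that separation schemes achieve $d(\beta)$ with $\beta_0\le\beta<1$.

Repeat Section~\ref{sec:nec} with $(M_1,M_2)$ in place of $\bY$ and with $\beta'$ from \eqref{eq:cap}. The informations in \eqref{eq:cut2} and \eqref{eq:cut1} are now at most $R_2$ and $R_1+R_2$. So each scheme satisfies \eqref{eq:x} and $D_2\ge d_2(\beta'')$ for some $\beta''\ge\beta'$. Pass to a subsequence on which $\beta'$ and $\beta''$ converge. Optimality of $d(\beta)$ forces $\beta''\to\beta$, and \eqref{eq:x} then forces $\beta'\to\beta$.

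As in \cite{Ooh}, the conditional entropy-power inequality gives $e^{2h(\bS_2|M_1)}\ge2\pi e(\omega^2+\rho^2e^{-2R_1})$. Conditioning also on $M_2$ lowers the entropy by at most $R_2$. Hence $D_2\ge\omega^2e^{-2R_2}+\rho^2e^{-2(R_1+R_2)}$, and in the limit
\[
d_2\ge\omega^2/\tau_2+\rho^2/\tau_1 .
\]
But $a\ge rc$ implies $\rho\tau_2-\omega ac\le\rho$, so $d_2\le\omega^2/\tau_2+\rho^2/(\tau_1\tau_2)$. Since $\tau_2>1$, this is a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{th:finite}}\label{sec:finite}

Fix $\beta\in(\beta_0,1)$. All constants in this section, including those in $O(\cdot)$, depend only on $(\rho,P_1,P_2,\beta)$. Define
\begin{equation}\label{eq:mu}
\mu=\lambda_2a_0-rc=\min\Bigl\{\sqrt{\beta P_2}-rc,\ \frac rc(\lambda_2-\lambda_1c^2)\Bigr\}.
\end{equation}
The minimum equals the first term for uncoded $\beta$ and the second for hybrid $\beta$. The two terms have the signs of $\beta-\rho^2$ and $\beta-\beta_1$. So $\mu=0$ if, and only if, $\beta=\beta^*$.

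\subsection{Coding scheme}

The second input in \eqref{eq:inputs} can be written as
\[
\bX_2=\lambda_2(\bV-a_0\bU)+\frac c\omega\bS_2+\mu\bS_1 .
\]
At $\beta^*$ it suffices to take $M=J$, whose rate is at most $\frac12\log(1/q_0)$. Moreover, $q_0(\beta^*)=1$ exactly when $a_0=a$, that is, when the first term in \eqref{eq:mu} vanishes. This means $\beta_1\le\rho^2$, or $\omega^2\sqrt{P_1P_2}\le\rho$. Part (b) follows.

For general $\beta$ and small $\varepsilon>0$, let $J'$ come from a second sub-block quantizer of $\bS_1$, with distortion at most $\varepsilon$ and rate at most $\frac12\log(1/\varepsilon)+1$. Put $M=(J,J')$ and $\bF=\bS_1-\E[\bS_1|M]$. Then $\bF$ is orthogonal to $\bU,\bV,\bW,\bZ$, and $\langle\bF,\tilde\bS\rangle=\|\bF\|^2\le\varepsilon$. The vector $\bX_2-\mu\bF$ is a function of $(\bS_2,M)$ and has power $P_2+O(\varepsilon)$. Encoder~2 sends $(1-K\varepsilon)(\bX_2-\mu\bF)$, which meets the power constraint for a large enough constant $K$.

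The output is now $(1-K\varepsilon\lambda_2)\bV+\bY''$, where
\[
\bY''=(1-K\varepsilon\lambda_2)a_0\tilde\bS+(1-K\varepsilon)(c\bW-\mu\bF)+\bZ
\]
does not depend on the codebook. The Gram matrices of $(\tilde\bS,\bW,\bY'')$ and $(\tilde\bS,\bW,\bY')$ differ by $O(\varepsilon)$. If $a_0<a$, decoding therefore succeeds once \eqref{eq:dec} holds with a sufficient margin of order $\varepsilon$. This can be arranged with $q=q_0+O(\varepsilon)$. In all cases the same linear estimates give distortions $d_\nu+O(\varepsilon)$. Taking $\varepsilon$ to be a small multiple of $\delta$ yields $C_\beta(\delta)\le\frac12\log(1/\delta)+O(1)$.

\subsection{Nearly optimal codes}

From now on fix a code, of any block-length and with finite $C_{12}$, whose distortions are at most $d_\nu(\beta)+\delta$ for a sufficiently small $\delta>0$. We use the notation of Section~\ref{sec:nec}.

For a random vector $\bN\in\mathbb R^m$ and a random variable $T$, let
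\[
\K(\bN|T)=\frac m{2n}\log2\pi+\frac12\|\bN\|^2-h(\bN|T).
\]
This is $1/n$ times the average divergence of the conditional law of $\bN$ from the standard Gaussian law. It obeys the chain rule, and $0\le I(T;\bN)\le\K(\bN|T)$.

Put $g(\bY)=\E[\bW+\vartheta\bS_1|\bY]$ and
\[
\bN_1=\frac{\bB+\bZ}{\sqrt{\tau_2}},\qquad
\bN_2=\sqrt{\tau_2}\,\bigl(\bW+\vartheta\bS_1-g(\bY)\bigr).
\]

\begin{lemma}\label{le:stab}
Each of the following quantities is $O(\delta)$:
\[
\bigl|\|\bA\|^2-a^2\bigr|,\qquad \|\bX_1-\lambda_1\bA\|^2,\qquad \K(\bN_1|\bS_1),\qquad \K(\bN_2|\bS_1,\bY).
\]
\end{lemma}

\begin{IEEEproof}
Section~\ref{sec:nec} gives $d_\nu(\beta'')\le d_\nu(\beta)+\delta$. By Proposition~\ref{pr:curve}(c), $\beta''=\beta+O(\delta)$. Hence $y=1/\tau_2+O(\delta)$ and, by \eqref{eq:x}, $x=d_1+O(\delta)$. Both ends of the chain
\[
1/(xy)\le\|\bY\|^2\le\tau_1(\beta')\le\tau_1(\beta'')
\]
are thus $\tau_1+O(\delta)$. It follows that $\beta'=\beta+O(\delta)$ and, by \eqref{eq:Y}, that $\|\bA\|^2=a^2+O(\delta)$. The second claim follows from
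\[
\|\bA\|^2+\frac{\|\bX_1-\lambda_1\bA\|^2}{\lambda_1\lambda_2}
=\frac{\|\bX_1\|^2}{\lambda_1}+\frac{\|\bH\|^2}{\lambda_2}
\le\frac{P_1}{\lambda_1}+\frac{\beta'P_2}{\lambda_2}=a^2+O(\delta).
\]

By \eqref{eq:Phi} and \eqref{eq:d2}, $(r-\theta)^2\le(r-\vartheta)^2+O(\delta)$. By \eqref{eq:gram}, $\theta\le ac/\tau_2+O(\delta)$. Either $\vartheta=r$ or $\vartheta=ac/\tau_2<r$, and in both cases
\[
(\theta-\vartheta)^2=(r-\theta)^2-(r-\vartheta)^2+2(r-\vartheta)(\theta-\vartheta)\le O(\delta).
\]
So \eqref{eq:pyth} gives $\|\bN_2\|^2=1+O(\delta)$. Also $\|\bN_1\|^2=\tau_2(\beta')/\tau_2=1+O(\delta)$. Finally, \eqref{eq:cut2} shows that $\iota=I(\bW;\bY|\bS_1)-\frac12\log\tau_2$ is $O(\delta)$, and
\[
h(\bN_1|\bS_1)=\tfrac12\log2\pi e+\iota,\qquad h(\bN_2|\bS_1,\bY)=\tfrac12\log2\pi e-\iota .
\]
This proves the last two claims.
\end{IEEEproof}

\subsection{Comparing observations}

An \emph{observation} is a random vector $Q$, specified only by its conditional law given $\bS_1$. A \emph{coupling} of $Q$ and $Q'$ is a joint law of $(\bS_1,Q,Q')$ with these conditional laws. We write $Q\otimes Q'$ for the conditionally independent pair, and $Q^k$ for $k$ conditionally independent replicas. Inside an observation, $\bG$ denotes a fresh standard Gaussian vector. Define
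\[
\Delta(Q\to Q')=\inf I(\bS_1;Q'|Q),\qquad \dist(Q,Q')=\inf\|Q-Q'\|,
\]
where both infima are over couplings. The first is the unique information of \cite{BROJA}. It vanishes if $Q'$ can be simulated from $Q$. The second is a conditional Wasserstein distance.

Talagrand's inequality \cite{Tal} states that the squared quadratic Wasserstein distance of a law on $\mathbb R^m$ from the standard Gaussian law is at most twice its divergence from that law. Applied conditionally on $T$, it provides a standard Gaussian vector $\bG$, independent of $T$, with
\begin{equation}\label{eq:tal}
\|\bN-\bG\|^2\le2\K(\bN|T).
\end{equation}

The next four lemmas are proved in the Appendix. Parts (a) and (c) of the first appear, for finite alphabets, in \cite{RBOJ} and \cite{BROJA}. In the other three, all vectors have finite second moments.

\begin{lemma}\label{le:ui}
For observations having finite mutual information with $\bS_1$:
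\begin{enumerate}
\item[(a)] $\Delta(Q\to Q'')\le\Delta(Q\to Q')+\Delta(Q'\to Q'')$;
\item[(b)] $I(\bS_1;Q'\otimes Q'')\le I(\bS_1;Q\otimes Q'')+\Delta(Q\to Q')$;
\item[(c)] $\Delta(Q'\to Q)=\Delta(Q\to Q')+I(\bS_1;Q)-I(\bS_1;Q')$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:dist}
If $Q'=\phi(\bS_1)+\bN\in\mathbb R^m$ with $m\le2n$, then for every observation $Q\in\mathbb R^m$,
\[
\Delta(Q\to Q')\le\K(\bN|\bS_1)+2\dist(Q,Q').
\]
\end{lemma}

\begin{lemma}\label{le:copy}
Let $Q=\phi(\bS_1)+\bN\in\mathbb R^m$, with $m\le2n$ and $\K(\bN|\bS_1)\le\kappa$. Let $\Gamma=\sqrt k\,\phi(\bS_1)+\bG$. Then $\Delta(Q^k\to\Gamma)$ and $\Delta(\Gamma\to Q^k)$ are both at most $k\kappa+3\sqrt{k\kappa}$.
\end{lemma}

\begin{lemma}\label{le:clt}
Let $Q=\phi(\bS_1)+\bL\in\mathbb R^n$ and $v,w>0$. If $\dist(\bL+\sqrt v\,\bG,\sqrt{v+w}\,\bG)\le\varepsilon$, then
\[
\Delta\bigl(Q^k\to\sqrt{k/w}\,\phi(\bS_1)+\bG\bigr)\le\frac{2(k\varepsilon+2\sqrt v)}{\sqrt{kw}}.
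\]
\end{lemma}

\subsection{Lower bound on the conferencing capacity}

Assume $\mu\ne0$. For $s,u\ge0$ define the observations and the function
\[
\xi_s=\sqrt s\,\bS_1+\bG,\qquad \zeta_u=\sqrt u\,\bA+\bG,\qquad
f(s,u)=I(\bS_1;\xi_s\otimes\zeta_u|M).
\]
Since $M$ is a function of $\bS_1$, we have $f(s,u)=I(\bS_1;M\otimes\xi_s\otimes\zeta_u)-H(M)$. So Lemma~\ref{le:ui}(b) applies to $f$. By sufficiency, $\xi_s\otimes\xi_{s'}$ and $\xi_{s+s'}$ can be simulated from each other, and likewise for $\zeta$. In particular, $f$ is nondecreasing in each argument.

Below, $k$ is any integer with $1\le k\le1/\delta$, and
\[
\eta_k=\sqrt{k\delta}+1/\sqrt k .
\]

{\it Step 1: two readings of $(\bS_2,\bY)$.} Consider the observations
\begin{align*}
Q_1&=\Bigl(\frac{\bS_2}\omega,\ \bX_1+\bZ\Bigr)
=(r\bS_1,\ \lambda_1\bA)+(\bW,\ \bZ+\bX_1-\lambda_1\bA),\\
Q_2&=\Bigl(\sqrt{\tau_2}\Bigl(\frac{\bS_2}\omega-g(\bY)\Bigr),\ \frac{\bY}{\sqrt{\tau_2}}\Bigr)
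=\Bigl(\sqrt{\tau_2}(r-\vartheta)\bS_1,\ \frac{\bA}{\sqrt{\tau_2}}\Bigr)+(\bN_2,\bN_1).
\end{align*}
Because $\bY=\bX_1+\bZ+\varphi_2(\bS_2,M)$, each determines the other once $M$ is known. Thus $I(\bS_1;Q_1^k|M)=I(\bS_1;Q_2^k|M)$.

For the noise in $Q_1$, the divergence $\K(\cdot|\bS_1)$ equals $\frac12\|\bX_1-\lambda_1\bA\|^2$. For the noise in $Q_2$ it equals $\K(\bN_1|\bS_1)+\K(\bN_2|\bS_1,\bY)$. Both are $O(\delta)$ by Lemma~\ref{le:stab}. Lemmas~\ref{le:copy} and \ref{le:ui}(b) give
\begin{equation}\label{eq:two}
\bigl|f(kr^2,k\lambda_1^2)-f\bigl(k\tau_2(r-\vartheta)^2,\,k/\tau_2\bigr)\bigr|=O(\eta_k).
\end{equation}

{\it Step 2: hybrid $\beta$.} Write $\bX_2=\lambda_2\bA+\bL$. Then $\bZ$ is independent of $(\bS_1,\bL)$, and
\[
\bL+\bZ=\sqrt{\tau_2}\,\bN_1-(\bX_1-\lambda_1\bA).
\]
By Lemma~\ref{le:stab} and \eqref{eq:tal}, Lemma~\ref{le:clt} applies to $\bX_2$ with $v=1$, $w=c^2$ and $\varepsilon=O(\sqrt\delta)$. From $M\otimes\xi_{kr^2}$ one can simulate $\bS_2^k$ and then compute $\bX_2^k$. Hence
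\[
\Delta\bigl(M\otimes\xi_{kr^2}\to\zeta_{k\lambda_2^2/c^2}\bigr)=O(\eta_k).
\]
Apply Lemma~\ref{le:ui}(b) with $Q''=M\otimes\zeta_{k\lambda_1^2}$, and then \eqref{eq:two} with $\vartheta=r$:
\begin{equation}\label{eq:hyb}
f\bigl(0,k(\lambda_1^2+\lambda_2^2/c^2)\bigr)\le f(kr^2,k\lambda_1^2)+O(\eta_k)\le f(0,k/\tau_2)+O(\eta_k).
\end{equation}
The precision on the left exceeds that on the right. Indeed, by \eqref{eq:mu} and $\mu\neq0$,
\[
\lambda_1^2+\frac{\lambda_2^2}{c^2}-\frac1{\tau_2}=\frac{(\lambda_2-\lambda_1c^2)^2}{c^2\tau_2}>0 .
\]

{\it Step 3: uncoded $\beta$.} Write $g(\bY)=\vartheta\bS_1+\bL$. Now $\bL=\bW-\bN_2/\sqrt{\tau_2}$ is a function of $(\bS_1,\bY)$. By Lemma~\ref{le:stab} and \eqref{eq:tal}, there is a standard Gaussian $\bG$, independent of $(\bS_1,\bY)$, with $\|\bN_2-\bG\|=O(\sqrt\delta)$. Then $\bL+\bG/\sqrt{\tau_2}$ is within $O(\sqrt\delta)$ of $\bW$, which is standard Gaussian and independent of $\bS_1$. So Lemma~\ref{le:clt} applies to $g(\bY)$ with $v=1/\tau_2$ and $w=c^2/\tau_2$. Since $\vartheta^2/w=a^2/\tau_2$, for every integer $\ell\ge1$,
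\begin{equation}\label{eq:Yxi}
\Delta\bigl(\bY^\ell\to\xi_{\ell a^2/\tau_2}\bigr)=O\bigl(\sqrt{\ell\delta}+1/\sqrt\ell\bigr).
\end{equation}

Let $u$ be $k\lambda_1^2$ or $k/\tau_2$, and let $\ell=\lceil\tau_2u\rceil$, so that $\ell/k$ lies between positive constants. Consider the chain
\[
\zeta_u\to\zeta_{\ell/\tau_2}\to\bY^\ell\to\xi_{\ell a^2/\tau_2}\to\xi_{a^2u}.
\]
A rescaled $\zeta_u$ is within distance $\sqrt{\ell/(\tau_2u)}-1=O(1/k)$ of $\zeta_{\ell/\tau_2}$, so the first link has $\Delta=O(1/k)$ by Lemma~\ref{le:dist}. The second has $\Delta=O(\eta_k)$ by Lemma~\ref{le:copy}, applied to $\bY/\sqrt{\tau_2}=\bA/\sqrt{\tau_2}+\bN_1$. The third is \eqref{eq:Yxi}, and the fourth has $\Delta=0$. Thus $\Delta(\zeta_u\to\xi_{a^2u})=O(\eta_k)$.

Moreover,
\[
I(\bS_1;\zeta_u)\le\tfrac12\log(1+u\|\bA\|^2)\le\tfrac12\log(1+ua^2)+O(\delta)=I(\bS_1;\xi_{a^2u})+O(\delta).
\]
By Lemma~\ref{le:ui}(c), the reverse quantity $\Delta(\xi_{a^2u}\to\zeta_u)$ is also $O(\eta_k)$. Hence $|f(s,u)-f(s+a^2u,0)|=O(\eta_k)$, uniformly in $s$. Apply this to both terms of \eqref{eq:two}. Since $a^2\lambda_1^2=P_1$ and $\tau_2(r-\vartheta)^2+a^2/\tau_2=r^2+(a-rc)^2$, we obtain
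\begin{equation}\label{eq:unc}
\bigl|f\bigl(k(r^2+P_1),0\bigr)-f\bigl(k(r^2+(a-rc)^2),0\bigr)\bigr|=O(\eta_k).
\end{equation}
Here $a-rc=\sqrt{P_1}+\mu$ is nonnegative by Proposition~\ref{pr:curve}(b), and $\mu\ne0$. So again the two precisions differ.

{\it Step 4: summing over precisions.} Let $\Psi(t)=f(0,t)$ in the hybrid case and $\Psi(t)=f(t,0)$ in the uncoded case. By \eqref{eq:hyb} or \eqref{eq:unc}, there are constants $\alpha>0$ and $\Lambda>1$ such that
\begin{equation}\label{eq:rec}
\Psi(\Lambda\alpha k)\le\Psi(\alpha k)+O(\eta_k),\qquad 1\le k\le1/\delta .
\end{equation}
In the hybrid case $\alpha=1/\tau_2$, and in the uncoded case $\alpha\ge r^2$.

Put $k_0=\lceil2/(\Lambda-1)\rceil$ and $k_{i+1}=\lfloor\Lambda k_i\rfloor\ge\frac{1+\Lambda}2k_i$. Since the $k_i$ grow geometrically,
\[
\sum_{i:\,k_i\le1/\delta}\Bigl(\sqrt{k_i\delta}+\frac1{\sqrt{k_i}}\Bigr)=O(1).
\]
Also $\Psi(\alpha k_0)\le\frac12\log(1+\alpha k_0\max\{1,\|\bA\|^2\})=O(1)$. Iterating \eqref{eq:rec} along the $k_i$ and using monotonicity gives $\Psi(\alpha/\delta)=O(1)$.

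Take $k=\lfloor1/\delta\rfloor$. Then $f(kr^2,0)=O(1)$. In the uncoded case this follows from $\alpha\ge r^2$, and in the hybrid case from the second inequality in \eqref{eq:hyb}. Therefore
\[
\tfrac12\log(1+kr^2)=I(\bS_1;\xi_{kr^2})\le H(M)+f(kr^2,0)\le C_{12}+O(1),
\]
so $C_{12}\ge\frac12\log(1/\delta)-O(1)$.

If $(d_1+\delta,d_2+\delta)\in{\cal D}(C_{12})$, then some code has distortions at most $d_\nu+2\delta$. Applying the bound with $2\delta$ in place of $\delta$ completes the proof of Theorem~\ref{th:finite}. \hfill$\square$

\appendix

{\bf Proof of Lemma~\ref{le:ui}.} (a) Given couplings of $(Q,Q')$ and of $(Q',Q'')$, join them so that $Q$ and $Q''$ are independent given $(\bS_1,Q')$. Then
\[
I(\bS_1;Q''|Q)\le I(\bS_1;Q'|Q)+I(\bS_1,Q;Q''|Q')=I(\bS_1;Q'|Q)+I(\bS_1;Q''|Q').
\]

(b) Take any coupling of $(Q,Q')$, and draw $Q''$ independently of it given $\bS_1$. Then
\[
I(\bS_1;Q',Q'')-I(\bS_1;Q,Q'')\le I(\bS_1;Q'|Q,Q'')\le I(\bS_1,Q'';Q'|Q)=I(\bS_1;Q'|Q).
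\]

(c) In every coupling, $I(\bS_1;Q)+I(\bS_1;Q'|Q)=I(\bS_1;Q')+I(\bS_1;Q|Q')$. \hfill$\square$

\medskip
{\bf Proof of Lemma~\ref{le:dist}.} Let $\varepsilon>\dist(Q,Q')$, and take a coupling with $\|Q-Q'\|\le\varepsilon$. Put $Q''=Q'+\sqrt\varepsilon\,\bG$, with $\bG$ independent of everything else. The vector $Q''-Q$ is the output of a Gaussian channel with input $Q'-Q$ and noise variance $\varepsilon$. So
\[
I(\bS_1;Q''|Q)\le I(\bS_1,Q,Q';Q''-Q)\le\frac{\|Q'-Q\|^2}{2\varepsilon}\le\frac\varepsilon2 .
\]
Next, $h(Q')\le h(Q'')$ and $\K(\bN+\sqrt\varepsilon\,\bG|\bS_1)\ge0$. Hence
\begin{align*}
I(\bS_1;Q'|Q'')&=I(\bS_1;Q')-I(\bS_1;Q'')\\
&\le h(\bN+\sqrt\varepsilon\,\bG|\bS_1)-h(\bN|\bS_1)\le\K(\bN|\bS_1)+\frac{m\varepsilon}{2n}.
\end{align*}
Combine the two bounds as in Lemma~\ref{le:ui}(a), and let $\varepsilon\downarrow\dist(Q,Q')$. \hfill$\square$

\medskip
{\bf Proof of Lemma~\ref{le:copy}.} Mix the replicas by an orthogonal $k\times k$ matrix whose first row is $k^{-1/2}(1,\dots,1)$. This maps $Q^k$ bijectively to $(\bar Q,\bN^\perp)$, where $\bar Q=\sqrt k\,\phi(\bS_1)+\bar\bN$ and $(\bar\bN,\bN^\perp)$ is the image of the noise. By rotation invariance and the chain rule,
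\[
\K(\bar\bN|\bS_1)+\K(\bN^\perp|\bS_1,\bar\bN)\le k\kappa .
\]
We have $\Delta(Q^k\to\bar Q)=0$ and
\[
\Delta(\bar Q\to Q^k)\le I(\bS_1,\bar\bN;\bN^\perp)\le\K(\bN^\perp|\bS_1,\bar\bN).
\]
By \eqref{eq:tal}, $\dist(\bar Q,\Gamma)\le\sqrt{2k\kappa}$. Lemma~\ref{le:dist} then gives
\[
\Delta(\bar Q\to\Gamma)\le3\sqrt{k\kappa},\qquad \Delta(\Gamma\to\bar Q)\le\K(\bar\bN|\bS_1)+3\sqrt{k\kappa}.
\]
Both claims follow from Lemma~\ref{le:ui}(a). \hfill$\square$

\medskip
{\bf Proof of Lemma~\ref{le:clt}.} We use Lindeberg's replacement method. Let $\bL_1,\dots,\bL_k$ be conditionally independent replicas of $\bL$, and define the observations
\[
\Sigma_j=\bL_1+\dots+\bL_j+\sqrt{v+(k-j)w}\,\bG,\qquad 0\le j\le k .
\]
For $j\ge1$, one obtains $\Sigma_j$ and $\Sigma_{j-1}$ by adding the same conditionally independent observation to $\bL_j+\sqrt v\,\bG$ and to $\sqrt{v+w}\,\bG$, respectively. Thus $\dist(\Sigma_j,\Sigma_{j-1})\le\varepsilon$, and the triangle inequality gives $\dist(\Sigma_k,\Sigma_0)\le k\varepsilon$. Removing a Gaussian term of variance $v$ from each side yields
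\[
\dist\bigl(\bL_1+\dots+\bL_k,\ \sqrt{kw}\,\bG\bigr)\le k\varepsilon+2\sqrt v .
\]
So the sum of the replicas of $Q$, divided by $\sqrt{kw}$, is within distance $(k\varepsilon+2\sqrt v)/\sqrt{kw}$ of $\sqrt{k/w}\,\phi(\bS_1)+\bG$. Now apply Lemma~\ref{le:dist}. \hfill$\square$

\end{document}
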